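\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\QD}{\mathcal{QD}}
\newcommand{\OL}{\overline{L}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Sharp Convergence Conditions, Rates and Network Cost for $\QD$-Learning}
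\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies $\QD$-learning, the consensus + innovations scheme of Kar, Moura and Poor by which networked agents with private costs learn the optimal $Q$-function of their average discounted cost. Let the innovation and consensus weights decay with exponents $\tau_1\in(0,1]$ and $\tau_2\geq0$. Agents with unequal mean costs are shown to learn almost surely \emph{if and only if} $\tau_2<\tau_1$ and the costs have a finite moment of order $1/\tau_1$. When all state-action pairs have positive limiting frequencies, polynomial rates are characterized in the same way. For bounded costs, nondegenerate noise and $\tau_1<1$, the exact exponent is $\min\{\tau_1/2,\tau_1-\tau_2\}$. It is worse than that of centralized $Q$-learning precisely when $\tau_2>\tau_1/2$, which answers a question left open in the original work. For constant weights, the sample complexity is bounded by the known centralized one plus a network term $\widetilde O(\kappa/(\mu_{\min}(1-\gamma)^2\eps))$, where $\kappa$ is the condition number of the network. This improves both terms of the previous finite-time bound. A lower bound shows that the network term is tight up to logarithms on standard topologies.
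\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background and Motivation}
Consider $N$ agents that watch the same controlled Markov chain, each observing only its own random one-stage cost. Sensors in a building driven by a single thermostat are an example. The agents have neither a model nor a fusion center, and they seek the policy that minimizes their average discounted cost. For this task Kar, Moura and Poor~\cite{KMP} introduced $\QD$-learning. At the $k$-th visit to a state-action pair, each agent takes a $Q$-learning step~\cite{Watkins,Tsitsiklis} with weight of order $k^{-\tau_1}$, and moves toward its neighbors with weight of order $k^{-\tau_2}$. The main theorem of~\cite{KMP} gives almost sure (a.s.) convergence over i.i.d.\ graphs that are connected on average, provided that
\begin{equation}
\label{eq:old}
\text{the costs have a moment of order } p>2,\qquad \tfrac12<\tau_1\leq1,\qquad 0<\tau_2<\tau_1-\tfrac1p .
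\end{equation}
The theorem gives no rate. Its authors argued heuristically that the dominance of the consensus weights should make the scheme asymptotically as fast as centralized $Q$-learning, and they left open whether there is a loss.

Conditions~\eqref{eq:old} are still used in recent extensions, such as the Byzantine-resilient scheme of~\cite{LeePanagou}. For general distributed stochastic approximation with square integrable noise, Bianchi, Fort and Hachem~\cite{BFH} allow a vanishing communication rate under the analogue of $\tau_2<\tau_1-1/2$. They also prove a central limit theorem for smooth mean fields, and Thoppe and Kumar~\cite{Thoppe} prove a law of the iterated logarithm, both with nonvanishing mixing. For a single agent, convergence without square summable weights is studied in~\cite{Lauand,Nguyen}, the latter under $p\tau_1>1$, and a.s.\ rates for contractive recursions are given in~\cite{Liu}. These results do not determine when $\QD$-learning converges, or when it is as fast as the centralized scheme.

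Finite-time bounds for distributed $Q$-learning with function approximation were obtained under additional structural assumptions in~\cite{Heredia,Zeng}. In the tabular model of~\cite{KMP}, the best bound we know is due to Lim and Lee~\cite{LimLee}. They use a constant step size and a fixed mixing matrix with spectral gap $1-\sigma_2$, and their agents exchange entire tables at every step. They show that
\begin{equation}
\label{eq:LL}
\widetilde O\left(\max\left\{\frac{\tmix}{\mu_{\min}^4(1-\gamma)^6\eps^2},\ \frac{\sqrt{|\mathcal X||\U|}}{(1-\sigma_2)\,\mu_{\min}^3(1-\gamma)^4\eps}\right\}\right)
\end{equation}
samples give accuracy $\eps$. Here $\gamma$ is the discount factor, and $\mu_{\min}$ and $\tmix$ are the least stationary probability and the mixing time of the state-action chain on $\mathcal X\times\U$. Federated $Q$-learning and its networked variants~\cite{Woo,Salgia,WYS,Maity} concern a different model, in which every agent draws its own transitions. In that model, \cite{Salgia,WYS} give lower bounds on the cost of infrequent averaging.

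This paper leaves the update rule of~\cite{KMP} unchanged and improves its theorem in three ways. First, \eqref{eq:old} is replaced by necessary and sufficient conditions. They cover costs of infinite variance, weights that are not square summable, and graphs that depend on the past and on the current costs. Second, we give necessary and sufficient conditions for polynomial rates, both for the error and for the distance to centralized $Q$-learning. Dominance of the consensus weights turns out not to prevent a loss of rate, and we compute the leading error term when the loss occurs. Third, \eqref{eq:LL} is improved to
\begin{equation}
\label{eq:new}
\widetilde O\left(\frac{1}{\mu_{\min}}\left[\frac{1}{(1-\gamma)^4\eps^2}+\frac{\tmix}{1-\gamma}+\frac{\kappa}{(1-\gamma)^2\eps}\right]\right),
\end{equation}
where $\kappa$ plays the role of $1/(1-\sigma_2)$. This holds over random graphs, with one scalar sent to each neighbor per step. The first two terms are the centralized bound of Li et al.~\cite{Li}, which we use as a cited result. For the third term we also prove a lower bound.

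All agents see the same transitions, so the nonlinear error can be compared path by path, from above and from below, with a linear recursion. Subtracting a linear noise process is an idea of Tsitsiklis~\cite{Tsitsiklis}, used also in~\cite{KMP,Wainwright}. Our analysis of the linear recursion combines the window condition of Kushner and Clark~\cite{KC} with a strong law for delayed sums of the kind proved by Chow~\cite{Chow} and Lai~\cite{Lai}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:alg} states the algorithm and the results. Section~\ref{sec:int} treats the auxiliary recursions. The asymptotic results are proved in Section~\ref{sec:conv} and the finite-time results in Section~\ref{sec:finite}. Section~\ref{sec:concl} concludes.

\subsection{Notation}
The Euclidean norm and its operator norm are written $\|\cdot\|$, the maximum norm and its operator norm $\|\cdot\|_\infty$, and the Frobenius norm $\|\cdot\|_F$. For a family of vectors, $\|\cdot\|_\infty$ is the largest absolute entry. The vector of ones is $\one$. For $y\in\R^N$ we put $\bar y=\one^Ty/N$ and $y^\perp=\Pi y=y-\bar y\one$. The indicator of an event is $\mathbb I(\cdot)$, and $\widetilde O$ hides logarithmic factors.

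\textbf{Spectral graph theory}: A Laplacian $L$ is a symmetric $N\times N$ matrix with nonpositive off-diagonal entries and $L\one=0$, so edge weights are allowed. Its eigenvalues are $0=\lambda_1(L)\leq\dots\leq\lambda_N(L)$, and $L^\dagger$ is its pseudoinverse. If $\beta\geq0$ and $\beta\lambda_N(L)\leq1$, then $I-\beta L$ is doubly stochastic and $0\preceq I-\beta L\preceq I$.

\section{System Model}
\label{sec:model}
The state space $\mathcal X$ and the action space $\U$ are finite, and $e=(i,u)$ denotes an element of $\EE=\mathcal X\times\U$. There are $N\geq2$ agents. To each $e$ corresponds a random pair $(c_e,x'_e)$. The vector $c_e\in\R^N$ lists the costs of the agents and is integrable. The successor state $x'_e$ has law $p_{e,j}=\PP(x'_e=j)$.

For $\gamma\in(0,1)$, the optimal $Q$-function and value function of the network-averaged cost form the unique solution of
\begin{equation}
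\label{eq:bellman}
Q^*_e=\E[\bar c_e]+\gamma\sum_{j}p_{e,j}V^*_j,\qquad V^*_j=\min_{v\in\U}Q^*_{j,v}.
\end{equation}
Let $\U^*(j)$ be the set of minimizing actions at $j$, and put $d_e=\E[c_e^\perp]$. The agents are \emph{heterogeneous} if $d_e\neq0$ for some $e$, and \emph{homogeneous} otherwise. The problem is \emph{noisy} if $\bar c_e+\gamma V^*_{x'_e}$ is not a.s.\ constant for some $e$.

\section{$\QD$-learning: Algorithm and Assumptions}
\label{sec:alg}
At time $t$ the state-action pair is $e_t=(x_t,u_t)$, the cost vector is $c(t)$, and the communication graph has Laplacian $L_t$. Let $n_e(t)$ be the number of visits to $e$ strictly before $t$. The assumptions refer to a filtration $\{\F_t\}$.

\textbf{(M.1)}: \emph{The pair $e_t$ is $\F_t$-measurable and $c(t)$ is $\F_{t+1}$-measurable. On $\{e_t=e\}$, the conditional law of $(c(t),x_{t+1})$ given $\F_t$ is the law of $(c_e,x'_e)$.}

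\textbf{(M.2)}: \emph{The Laplacian $L_t$ is $\F_{t+1}$-measurable. There are constants $0<\lambda\leq\Lambda$ with $\lambda_2(\E[L_t\mid\F_t])\geq\lambda$ and $\lambda_N(L_t)\leq\Lambda$ a.s. We write $\kappa=\Lambda/\lambda$.}

\textbf{(M.3)}: \emph{Almost surely, $n_e(t)\to\infty$ for every $e$.}

For rates of convergence we use a stronger form of (M.3). It holds, for example, when $\{e_t\}$ is an irreducible Markov chain.

\textbf{(M.3$'$)}: \emph{There are constants $\mu_e>0$ such that $n_e(t)/t\to\mu_e$ a.s.\ for every $e$.}

\textbf{$\QD$-learning}: Agent $n$ keeps a table $Q^n(t)\in\R^{\EE}$, with arbitrary initial value, and sets $V^n_j(t)=\min_vQ^n_{j,v}(t)$. Let $Q_e(t)$ and $V_j(t)$ be the vectors in $\R^N$ that collect these entries over the agents. The update is
\begin{equation}
\label{eq:QD}
Q_e(t+1)=A_e(t)Q_e(t)+\alpha_e(t)\big(c(t)+\gamma V_{x_{t+1}}(t)\big),\qquad A_e(t)=I-\beta_e(t)L_t-\alpha_e(t)I .
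\end{equation}

\textbf{(M.4)}: \emph{The weights are $\alpha_e(t)=\alpha_{n_e(t)}\mathbb I(e_t=e)$ and $\beta_e(t)=\beta_{n_e(t)}\mathbb I(e_t=e)$, where
\[
\alpha_k=\frac{a}{(k+1)^{\tau_1}},\qquad \beta_k=\frac{b}{(k+1)^{\tau_2}},\qquad a,b>0,\quad 0<\tau_1\leq1,\quad\tau_2\geq0 .
\]
If $\tau_2=0$, then $b\Lambda<1$. We write $\delta=\tau_1-\tau_2$.}

The benchmark is centralized $Q$-learning on the same trajectory,
\begin{equation}
\label{eq:cent}
Q^c_e(t+1)=(1-\alpha_e(t))Q^c_e(t)+\alpha_e(t)\Big(\bar c(t)+\gamma\min_vQ^c_{x_{t+1},v}(t)\Big).
\end{equation}
We denote by $Q^\circ(t)$ the solution of~\eqref{eq:cent} with $\bar c(t)$ replaced by $\E[\bar c_e]$.

\begin{definition}
An exponent $r$ is \emph{admissible} if $r=0$, or if (M.3$'$) holds, $0<r<\tau_1$, and, in the case $\tau_1=1$, also $r<a(1-\gamma)$. We put $\chi_r=1$ if $\tau_1<1$, and $\chi_r=1-r/a$ if $\tau_1=1$. Thus $\chi_r>\gamma$ for admissible $r$.
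\end{definition}

\begin{remark}
The i.i.d.\ graphs of~\cite{KMP} satisfy (M.2) with $\Lambda=N$. The independence between graphs and costs assumed there is not needed. The restriction $r<a(1-\gamma)$ reflects the known slow transient of harmonic weights~\cite{Szepesvari} and is unrelated to the network. With one state, one action and a constant cost, step $k$ of~\eqref{eq:cent} multiplies the error by $1-a(1-\gamma)/(k+1)$. If $a(1-\gamma)<1$, a nonzero error then has exact order $t^{-a(1-\gamma)}$.
\end{remark}

\subsection{Main Results}

\begin{theorem}
\label{th:main}
Assume (M.1)--(M.4) and let $r<\tau_1/2$ be admissible. The event
\begin{equation}
\label{eq:event}
\lim_{t\to\infty}t^r\max_n\|Q^n(t)-Q^*\|_\infty=0
\end{equation}
has probability one if both conditions below hold, and probability zero otherwise:
\begin{itemize}
\item[(i)] $\E\|c_e\|^{1/(\tau_1-r)}<\infty$ for every $e$;
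\item[(ii)] $r<\tau_1-\tau_2$, or the agents are homogeneous.
\end{itemize}
If the problem is noisy, \eqref{eq:event} has probability zero for every admissible $r\geq\tau_1/2$.
\end{theorem}

The case $r=0$ needs only (M.3), and it contains the main theorem of~\cite{KMP}, since $\|V^n(t)-V^*\|_\infty\leq\|Q^n(t)-Q^*\|_\infty$. For instance, with $\tau_1=1$ every $\tau_2\in[0,1)$ works for costs that are merely integrable.

For a noisy problem with heterogeneous agents, (M.3$'$) and $\tau_1<1$, the theorem gives the exact exponent. Let $p^*\in[1,\infty]$ be the supremum of the $p$ for which all costs have a finite $p$-th moment. Whenever the minimum below is positive,
\begin{equation}
\label{eq:exponent}
\limsup_{t\to\infty}\frac{\log\max_n\|Q^n(t)-Q^*\|_\infty}{\log t}=-\min\Big\{\frac{\tau_1}{2},\ \tau_1-\frac1{p^*},\ \tau_1-\tau_2\Big\}\quad\text{a.s.}
\end{equation}

The next theorem compares the distributed and centralized schemes directly.

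\begin{theorem}
\label{th:gap}
Assume (M.1)--(M.4) and let the agents be heterogeneous.
\begin{itemize}
\item[(a)] Let $r$ be admissible. Then $t^r\max_n\|Q^n(t)-Q^c(t)\|_\infty\to0$ with probability one if $r<\delta$ and $\E\|c_e^\perp\|^{1/(\tau_1-r)}<\infty$ for every $e$, and with probability zero otherwise.
\item[(b)] Let $\tau_1/2<\tau_2<\tau_1$ and let $\delta$ be admissible. Suppose that $\E\|c_e\|^{1/\tau_2}<\infty$ for every $e$, and that $\E[L_t\mid\F_t]=\OL$ is a fixed matrix. Then a.s., for every $e$,
\[
t^\delta\big(Q_e(t)-Q^*_e\one\big)\to H_e+B_e\one,\qquad H_e=\frac{a}{b\,\mu_e^{\delta}}\,\OL^\dagger d_e,
\]
where $B\in\R^\EE$ is the unique solution of
\begin{equation}
\label{eq:B}
B_e=\frac{\gamma}{\chi_\delta}\sum_jp_{e,j}\,\frac1N\sum_{n=1}^N\min_{v\in\U^*(j)}\big(H^n_{j,v}+B_{j,v}\big).
\end{equation}
The limit is nonzero whenever $d_e\neq0$.
\end{itemize}
\end{theorem}

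\begin{remark}
These results answer the question of~\cite{KMP}. Take a noisy problem with bounded costs and heterogeneous agents, and let $\tau_1/2$ be admissible. If $\tau_2<\tau_1/2$, every agent is a.s.\ within $o(t^{-\tau_1/2})$ of $Q^c(t)$, and so inherits any limit law of $t^{\tau_1/2}(Q^c(t)-Q^*)$. This equivalence fails for $\tau_2\geq\tau_1/2$, and for $\tau_2>\tau_1/2$ the exponent itself is worse.

The loss occurs within the range~\eqref{eq:old}. For $\tau_1=0.9$ and $\tau_2=0.8$ the distributed error has exponent $0.1$. The centralized error has exponent $0.45$, by Theorem~\ref{th:main} applied to identical agents. Note also that $B=0$ when optimal actions are unique, because $H_e\perp\one$. With ties, the minimum in~\eqref{eq:B} can turn disagreement into a bias common to all agents.
\end{remark}

We now turn to finite time. When $\{e_t\}$ is a uniformly ergodic Markov chain, $\mu_{\min}$ is its least stationary probability on $\EE$. Its mixing time $\tmix$ is the time needed to come within total variation distance $1/4$ of stationarity from every initial pair.

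\begin{theorem}
\label{th:finite}
Assume (M.1)--(M.3), with costs in $[0,1]$. Use the weights $\alpha_e(t)=\alpha\mathbb I(e_t=e)$ and $\beta_e(t)=\beta\mathbb I(e_t=e)$, where $\alpha,\beta>0$ and $\alpha+\Lambda\beta\leq1$. Start all agents, $Q^c$ and $Q^\circ$ from one deterministic table with entries in $[0,1/(1-\gamma)]$. For $T\geq2$ and $\eta\in(0,1)$ put $\ell=\log(2N|\EE|T/\eta)$.
\begin{itemize}
\item[(a)] With probability at least $1-\eta$, for all $n$ and $t\leq T$,
\[
\|Q^n(t)-Q^c(t)\|_\infty\leq\frac{8\alpha\ell}{(1-\gamma)\lambda\beta},\qquad
\|Q^n(t)-Q^\circ(t)\|_\infty\leq\frac{8\alpha\ell}{(1-\gamma)\lambda\beta}+\frac{\sqrt{\alpha\ell}}{1-\gamma}.
\]
\item[(b)] There are universal constants $c_1,C>0$ with the following property. Let $\gamma\geq1/2$ and $\eps\in(0,1]$. Let the actions follow a stationary randomized policy under which $\{e_t\}$ is uniformly ergodic with $\mu_{\min}>0$. If
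\begin{equation}
\label{eq:T}
\alpha=\frac{c_1\log^3T}{(1-\gamma)\mu_{\min}T},\quad\beta=\frac1{2\Lambda},\quad
T\geq\frac{C\ell^5}{\mu_{\min}}\left[\frac{1}{(1-\gamma)^4\eps^2}+\frac{\tmix}{1-\gamma}+\frac{\kappa}{(1-\gamma)^2\eps}\right],
\end{equation}
then $\max_n\|Q^n(T)-Q^*\|_\infty\leq2\eps$ with probability at least $1-2\eta$.
\end{itemize}
\end{theorem}

The iterates stay in $[0,1/(1-\gamma)]$, so the choice $\eta=(1-\gamma)\eps$ also bounds the expected error by $4\eps$. The last result shows that tuning the weights cannot remove the network term.

\begin{theorem}
\label{th:lower}
Let $\{L_t\}$ be i.i.d.\ with mean $\OL$, $\lambda=\lambda_2(\OL)>0$ and $\lambda_N(L_t)\leq\Lambda$. Let $\OL\phi=\lambda\phi$ with $\|\phi\|_\infty=1$, and put $\nu=\frac1N\sum_n|\phi_n|$. Let $\gamma\geq1/2$ and let $1/\mu$ be a positive even integer. There is a problem with costs in $[0,1]$ and i.i.d.\ uniform pairs $e_t$, with $\mu_{\min}=\mu$, for which the following holds.

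Run~\eqref{eq:QD} from zero with $\alpha_e(t)=\ha_t\mathbb I(e_t=e)$ and $\beta_e(t)=\hb_t\mathbb I(e_t=e)$. Here $\ha_t,\hb_t\geq0$ are any deterministic sequences with $\ha_t$ nonincreasing and $\ha_t+\Lambda\hb_t\leq1$. If $0<\eps\leq\nu/(32(1-\gamma))$ and $\E\max_n\|Q^n(T)-Q^*\|_\infty\leq\eps$, then
\[
T\geq\frac{\nu\kappa}{64\,\mu(1-\gamma)^2\eps}.
\]
\end{theorem}

For rings, paths, grids and complete graphs with a common link failure probability, a cosine eigenvector gives $\nu\geq\frac1N\sum_n\phi_n^2\geq1/2$. On these networks the last term of~\eqref{eq:new} is therefore tight in all four of its parameters, up to logarithms.

\section{Intermediate Approximation Results}
\label{sec:int}
In this section $\{\HH_k\}$ is a filtration, and $\{\hL_k\}$ is a sequence of Laplacians that satisfies (M.2) with respect to it. The first two lemmas are standard in substance; see~\cite{Tsitsiklis} and~\cite{Boyd}, respectively.

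\begin{lemma}
\label{lm:comp}
Let $\rho\in[0,1)$ and $\theta_e(t)\in[0,1]$. Let $v_e(t),\zeta(t)\geq0$, put $v(t)=\max_ev_e(t)$, and suppose that for all $e$ and $t\geq t_0$,
\[
v_e(t+1)\leq(1-\theta_e(t))v_e(t)+\theta_e(t)\big(\rho v(t)+\zeta(t)\big).
\]
Then $v(T)\leq\max\{v(t_0),\max_{t_0\leq t<T}\zeta(t)/(1-\rho)\}$ for $T>t_0$. If $\sum_t\theta_e(t)=\infty$ for every $e$, then also $\limsup v(t)\leq\limsup\zeta(t)/(1-\rho)$.
\end{lemma}
\begin{IEEEproof}
The first bound follows by induction. For the second we may assume that $\zeta$ is bounded, so that $v$ is bounded. Take $K>\rho\limsup v+\limsup\zeta$. For large $t$ we have $v_e(t+1)-K\leq(1-\theta_e(t))(v_e(t)-K)$, whence $\limsup v_e\leq K$. Thus $\limsup v\leq\rho\limsup v+\limsup\zeta$.
\end{IEEEproof}

\begin{lemma}
\label{lm:prod}
Let $W_k=I-\tb_k\hL_k$ with deterministic $\tb_k\in[0,1/\Lambda]$. Then for $l\geq k$,
\[
\E\|W_l\cdots W_k\Pi\|_F^2\leq N\exp\Big(-\lambda\sum_{j=k}^l\tb_j\Big).
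\]
\end{lemma}
\begin{IEEEproof}
We have $W_j^2\preceq W_j$. Hence $\E[\|W_jy\|^2\mid\HH_j]\leq(1-\lambda\tb_j)\|y\|^2$ for bounded $\HH_j$-measurable $y\perp\one$. Since $W_jy\perp\one$, this can be iterated, starting from each column of $\Pi$.
\end{IEEEproof}

\begin{definition}
Given $\sigma,h\in(0,1]$, set $k_0=1$ and $k_{m+1}=k_m+\lceil hk_m^\sigma\rceil$. The sets $I_m=\{k_m,\dots,k_{m+1}-1\}$ are the \emph{windows}. A sequence $\{w_k\}$ is \emph{negligible} if $\max_{l\in I_m}\|\sum_{k=k_m}^lw_k\|\to0$ as $m\to\infty$.
\end{definition}

Note that $k_m>m$ and $k_{m+1}\leq2k_m$. We take $h=1$ unless stated otherwise. The next lemma is a delayed-sum law in the spirit of~\cite{Chow,Lai}, proved here for completeness.

\begin{lemma}
\label{lm:window}
Let $\sigma/2<s\leq1$. Suppose that $\{\xi_k\}$ is a uniformly bounded martingale difference sequence, or is i.i.d.\ and centered with $\E\|\xi_0\|^{1/s}<\infty$. Then $\{(k+1)^{-s}\xi_k\}$ is a.s.\ negligible.
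\end{lemma}
\begin{IEEEproof}
It suffices to treat scalars. In the bounded case, the maximal Azuma inequality shows that the maximum over $I_m$ exceeds $\eps$ with probability at most $2\exp(-c\eps^2k_m^{2s-\sigma})$, for a constant $c>0$. This is summable in $m$.

In the i.i.d.\ case put $p=1/s$ and $\xi'_k=\xi_k\mathbb I(|\xi_k|^p\leq k+1)$. By the Borel--Cantelli lemma, a.s.\ $\xi'_k=\xi_k$ for large $k$. Since $\E\xi_0=0$ and $p\geq1$,
\[
(k+1)^{-s}|\E\xi'_k|\leq(k+1)^{-1}\E\big[|\xi_0|^p\,\mathbb I(|\xi_0|^p>k+1)\big]=o(1/k).
\]
This sequence is negligible because $|I_m|\leq k_m$. It remains to treat $X_k=(k+1)^{-s}(\xi'_k-\E\xi'_k)$. For every $q>p$,
\[
\sum_k\E|X_k|^q\leq2^q\,\E\Big[|\xi_0|^q\sum_{k\geq0:\,k+1\geq|\xi_0|^p}(k+1)^{-q/p}\Big]\leq C_{p,q}\,\E|\xi_0|^p<\infty .
\]
If $p<2$, take $q=2$; then $\sum_kX_k$ converges a.s., which suffices. If $p\geq2$, then $\E X_k^2=O(k^{-2s})$, and the inequalities of Doob and Rosenthal give
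\[
\E\max_{l\in I_m}\Big|\sum_{k=k_m}^lX_k\Big|^q=O\Big(k_m^{(\sigma-2s)q/2}+\sum_{k\in I_m}\E|X_k|^q\Big).
\]
For large $q$ the right side is summable in $m$.
\end{IEEEproof}

We come to the linear recursion that governs $\QD$-learning. Let $\alpha_k,\beta_k$ be as in (M.4), and let $\theta_k$ be deterministic with $\theta_k/\alpha_k\to\chi\in(0,\infty)$. Fix $k_*\geq1$ such that $\alpha_k+\Lambda\beta_k\leq1$ and $\theta_k\in(0,1)$ for $k\geq k_*$. For those $k$ put $\tb_k=\beta_k/(1-\alpha_k)\leq1/\Lambda$ and $W_k=I-\tb_k\hL_k$. Given $s\in(0,\tau_1]$, define
\begin{equation}
\label{eq:lin}
y_{k+1}=(1-\theta_k)W_ky_k+a(k+1)^{-s}f_k,\qquad y_{k_*}=0 .
\end{equation}

\begin{lemma}
\label{lm:lin}
Let $\{f_k\}$ be i.i.d.\ and integrable in $\R^N$, with mean $d\perp\one$.
\begin{itemize}
\item[(a)] If $s>\tau_1/2$ and $\E|\bar f_0|^{1/s}<\infty$, then $\bar y_k\to0$ a.s.
\item[(b)] Let $\E\|f_0^\perp\|^{1/s}<\infty$. If $s>\tau_2$, or if $d=0$ and $s>\tau_1/2$, then $y_k^\perp\to0$ a.s.
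\item[(c)] Let $\E\|f_0^\perp\|^{1/s}<\infty$. If $s=\tau_2<\tau_1$ and $\E[\hL_k\mid\HH_k]=\OL$ is fixed, then $y_k^\perp\to(a/b)\OL^\dagger d$ a.s.
\item[(d)] Conversely, let $\PP(y_k\to0)>0$. Then $\E\|f_0\|^{1/s}<\infty$. If $s\leq\tau_2$, then $d=0$. If $s=\tau_1/2$, then $\bar f_0=0$ a.s.
\end{itemize}
\end{lemma}

The proof rests on a deterministic criterion of Kushner--Clark type~\cite{KC}.

\begin{proposition}
\label{prop:KC}
Let $z_{k+1}=M_kz_k+w_k$ in a Euclidean space, with $\|M_k\|\leq1$. Suppose that $\|M_{k_{m+1}-1}\cdots M_{k_m}\|\leq\rho<1$ for all large $m$. Then $z_k\to0$ in each of two cases:
\begin{itemize}
\item[1)] $\sum_{k\in I_m}\|w_k\|\to0$;
\item[2)] $\{w_k\}$ is negligible and $\sum_{k\in I_m}\|I-M_k\|$ is bounded in $m$.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
For $l\in I_m$ write $z_{l+1}=M_l\cdots M_{k_m}z_{k_m}+J_l$, where $J_l=\sum_{k=k_m}^lM_l\cdots M_{k+1}w_k$. With $S_k=\sum_{j=k_m}^kw_j$, summation by parts gives
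\[
J_l=S_l+\sum_{k=k_m}^{l-1}M_l\cdots M_{k+2}(M_{k+1}-I)S_k .
\]
So $\max_{l\in I_m}\|J_l\|\to0$, by the definition of $J_l$ in case 1) and by this identity in case 2). Therefore $\|z_{k_{m+1}}\|\leq\rho\|z_{k_m}\|+o(1)$, which gives $z_{k_m}\to0$. Finally $\|z_{l+1}\|\leq\|z_{k_m}\|+\|J_l\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:lin}]
Write $M_k=(1-\theta_k)W_k$. It preserves the span of $\one$ and the subspace $\one^\perp$, so the two components of $y_k$ evolve separately.

(a) We have $\bar y_{k+1}=(1-\theta_k)\bar y_k+a(k+1)^{-s}\bar f_k$ and $\E\bar f_0=0$. Take $\sigma=\tau_1$. For large $m$, the sum $\sum_{k\in I_m}\theta_k$ is bounded and bounded away from zero. Lemma~\ref{lm:window} and case 2) of Proposition~\ref{prop:KC} apply.

(b) Here all operators are restricted to $\one^\perp$. Suppose first that $\tau_2>0$, and take $\sigma=\min\{\tau_1,\tau_2\}$. Then $\|I-M_k\|=O(k^{-\sigma})$ has bounded window sums. If $\tau_2\geq\tau_1$, the factors $1-\theta_k$ make the window products contract, as in (a).

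If $\tau_2<\tau_1$, then $\sigma<1$ and $\Gamma_m=\sum_{k\in I_m}\tb_k\to bh$. Choose $h$ with $\Lambda^2bh<\lambda$, so that also $\Lambda bh<1$. Expanding the product gives, for large $m$,
\[
\Big\|W_{k_{m+1}-1}\cdots W_{k_m}-\Big(I-\sum_{k\in I_m}\tb_k\hL_k\Big)\Big\|\leq \exp(\Lambda\Gamma_m)-1-\Lambda\Gamma_m\leq(\Lambda\Gamma_m)^2 .
\]
By Lemma~\ref{lm:window} with exponent $\sigma$, and since $\tb_k-\beta_k=o(k^{-\sigma})$, replacing each $\hL_k$ in the sum by $\E[\hL_k\mid\HH_k]$ changes the sum by $o(1)$ a.s. After this replacement, the matrix in parentheses is symmetric with spectrum in $[0,1-\lambda\Gamma_m]$. The norms of the window products thus have upper limit at most $1-\lambda bh+(\Lambda bh)^2<1$.

Under either hypothesis of (b) we have $s>\sigma/2$, so $(k+1)^{-s}(f_k^\perp-d)$ is negligible by Lemma~\ref{lm:window}. So is $(k+1)^{-s}d$, because $d=0$ or $s>\sigma$. Case 2) of Proposition~\ref{prop:KC} gives $y_k^\perp\to0$.

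Suppose now that $\tau_2=0$, and take $\sigma=s/2$. By Lemma~\ref{lm:prod}, the product over $I_m$ has norm above $1/2$ with probability at most $4N\exp(-\lambda bk_m^\sigma)$. Almost surely this happens for only finitely many $m$. Lemma~\ref{lm:window}, applied to $\|f_k^\perp\|-\E\|f_0^\perp\|$, gives
\[
\sum_{k\in I_m}(k+1)^{-s}\|f_k^\perp\|=o(1)+O(k_m^{\sigma-s})\to0 .
\]
Now case 1) of Proposition~\ref{prop:KC} applies.

(c) Put $y_\infty=(a/b)\OL^\dagger d$, so that $b\OL y_\infty=ad$. Since $(I-M_k)y_\infty=\beta_k\hL_ky_\infty+O(\alpha_k)$, the difference $z_k=y_k^\perp-y_\infty$ satisfies $z_{k+1}=M_kz_k+w_k$ with
\[
w_k=(k+1)^{-s}\big[a(f_k^\perp-d)+b(\OL-\hL_k)y_\infty\big]+O(k^{-\tau_1}).
\]
Use the windows chosen in (b) for $0<\tau_2<\tau_1$, on which the products contract. As $\sigma=s<\tau_1$, Lemma~\ref{lm:window} shows that $\{w_k\}$ is negligible. Hence $z_k\to0$.

(d) On the event $\{y_k\to0\}$, \eqref{eq:lin} gives $(k+1)^{-s}f_k\to0$. The second Borel--Cantelli lemma then forces $\sum_k\PP(\|f_0\|>(k+1)^s)<\infty$, that is, $\E\|f_0\|^{1/s}<\infty$.

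If $s\leq\tau_2$, then $(k+1)^s\|I-M_k\|$ is bounded, since also $s\leq\tau_1$. On the same event we get
\[
af_k=(k+1)^s(y_{k+1}-y_k)+o(1).
\]
Summation by parts, with $s\leq1$ and $y_k\to0$, shows that the Ces\`aro means of the right side tend to zero. The strong law of large numbers gives $d=0$.

Finally let $s=\tau_1/2$, so that $\E\bar f_0^2<\infty$ by the first step. Take $\sigma=\tau_1$. On $\{y_k\to0\}$,
\[
Z_m:=a\sum_{k\in I_m}(k+1)^{-s}\bar f_k=\bar y_{k_{m+1}}-\bar y_{k_m}+\sum_{k\in I_m}\theta_k\bar y_k\to0 .
\]
Suppose that $\E\bar f_0^2>0$. Then the variance of $Z_m$ is bounded away from zero. The weights in $Z_m$ differ by at most a factor of two and $|I_m|\to\infty$, so the standardized $Z_m$ is asymptotically normal by Lindeberg's theorem. Therefore $\PP(Z_m\to0)\leq\inf_{\eps>0}\liminf_m\PP(|Z_m|\leq\eps)=0$, a contradiction.
\end{IEEEproof}

\section{Convergence of $\QD$-learning}
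\label{sec:conv}
We first reduce~\eqref{eq:QD} to~\eqref{eq:lin}. We then derive the conditions for each rate, and finally compute the limit in the slow regime.

\subsection{$\QD$-learning: Reduction to Linear Dynamics}
Let the reference $R(t)$ be one of $Q^*$, $Q^c(t)$ and $Q^\circ(t)$, and put $\Delta_e(t)=Q_e(t)-R_e(t)\one$. Since $A_e(t)\one=(1-\alpha_e(t))\one$, we obtain from~\eqref{eq:QD} and~\eqref{eq:cent} that
\begin{equation}
\label{eq:delta}
\Delta_e(t+1)=A_e(t)\Delta_e(t)+\alpha_e(t)\big(g(t)+f(t)\big),
\end{equation}
where
\[
g(t)=\gamma\Big(V_{x_{t+1}}(t)-\min_vR_{x_{t+1},v}(t)\,\one\Big),\qquad
f(t)=\begin{cases}c(t)+(\gamma V^*_{x_{t+1}}-Q^*_{e_t})\one,&R=Q^*,\\ c(t)^\perp,&R=Q^c,\\ c(t)-\E[\bar c(t)\mid\F_t]\one,&R=Q^\circ.\end{cases}
\]
In each case $\|g(t)\|_\infty\leq\gamma\|\Delta(t)\|_\infty$.

Fix $e$. Let $T_e(k)$ be the time of its $(k+1)$-th visit, a finite stopping time by (M.3). Set $\HH_k=\F_{T_e(k)}$, $\hL_k=L_{T_e(k)}$ and $f_k=f(T_e(k))$. Both $\hL_k$ and $f_k$ are $\HH_{k+1}$-measurable. Applying (M.1) and (M.2) on each event $\{T_e(k)=t\}$ shows that $\{\hL_k\}$ satisfies (M.2) with respect to $\{\HH_k\}$, and that $f_k$ has a fixed conditional law given $\HH_k$. Thus $\{f_k\}$ is i.i.d. Its mean is $d_e$ in all three cases, by~\eqref{eq:bellman} in the first.

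Let $r$ be admissible, and define
\[
s=\tau_1-r,\qquad 1-\theta_k=(1+1/k)^r(1-\alpha_k).
\]
Then $\theta_k=\alpha_k-r/k+o(1/k)$, so $\theta_k/\alpha_k\to\chi_r$. Let $y_{e,k}$ be the solution of~\eqref{eq:lin} with these data, and put $Y_e(t)=\mu_e^{-r}y_{e,n_e(t)}$. When $r=0$, all $r$-th powers are read as $1$.

\begin{lemma}
\label{lm:reduce}
For any $\rho\in(\gamma/\chi_r,1)$, almost surely,
\[
\tfrac12\limsup_{t\to\infty}\|Y(t)\|_\infty\leq\limsup_{t\to\infty}t^r\|\Delta(t)\|_\infty\leq\frac1{1-\rho}\limsup_{t\to\infty}\|Y(t)\|_\infty .
\]
\end{lemma}
\begin{IEEEproof}
Put $\omega_e(t)=(n_e(t)/\mu_e)^r$, so that $\omega_e(t)/t^r\to1$. Let $\tD_e=\omega_e\Delta_e$ and $D_e=\tD_e-Y_e$, and consider times at which all counts are at least $k_*$. The vector $D_e$ changes only at visits to $e$. At $t=T_e(k)$ we have
\[
\frac{\omega_e(t+1)}{\omega_e(t)}A_e(t)=(1-\theta_k)W_k,\qquad \omega_e(t+1)\alpha_k=\mu_e^{-r}a(k+1)^{-s}.
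\]
Multiply~\eqref{eq:delta} by $\omega_e(t+1)$ and subtract $\mu_e^{-r}$ times~\eqref{eq:lin}. The input $f$ cancels, and
\begin{equation}
\label{eq:D}
D_e(t+1)=(1-\theta_k)W_kD_e(t)+\theta_k\tg(t),\qquad \tg(t)=\frac{\alpha_k}{\theta_k}\omega_e(t+1)g(t)=\frac{1+o(1)}{\chi_r}\,t^rg(t).
\end{equation}
For large $t$, therefore,
\[
\|\tg(t)\|_\infty\leq\rho\|\tD(t)\|_\infty\leq\rho\|D(t)\|_\infty+\rho\|Y(t)\|_\infty .
\]
The matrix $W_k$ is stochastic and $\sum_k\theta_k=\infty$, so Lemma~\ref{lm:comp} applies to $v_e=\|D_e\|_\infty$ in two ways. With $\zeta=\rho\|Y\|_\infty$ it gives $\limsup\|D\|_\infty\leq\frac{\rho}{1-\rho}\limsup\|Y\|_\infty$. With contraction factor $0$ and $\zeta=\|\tD\|_\infty$ it gives $\limsup\|D\|_\infty\leq\limsup\|\tD\|_\infty$. Both claims now follow from $\tD=D+Y$.
\end{IEEEproof}

\subsection{$\QD$-learning: Necessary and Sufficient Conditions}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
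Take $R=Q^*$. By Lemma~\ref{lm:reduce}, the event~\eqref{eq:event} coincides a.s.\ with the event that $y_{e,k}\to0$ for all $e$. Since $f(t)-c(t)$ is bounded, (i) says that $\E\|f_0\|^{1/s}<\infty$ for every $e$. The inequality $r<\tau_1/2$ means $s>\tau_1/2$, and (ii) means that $s>\tau_2$ or all $d_e$ vanish. Parts (a) and (b) of Lemma~\ref{lm:lin} give probability one under (i) and (ii). Part (d) gives probability zero if either fails.

If $r\geq\tau_1/2$ is admissible, so is $\tau_1/2$, and it suffices to treat that value. Then $s=\tau_1/2$. For a noisy problem, $\bar f_0$ is not a.s.\ zero for some $e$, and part (d) applies again.
\end{IEEEproof}

The sufficiency part uses only the marginal conditional laws of the individual costs and of the successor state. Indeed, by linearity of~\eqref{eq:lin}, Lemma~\ref{lm:lin} can be applied separately to $d_e$, to each agent's centered cost, and to the centered transition term.

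\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(a)]
Take $R=Q^c$. Then $f(t)=c(t)^\perp$, so $\bar y_{e,k}=0$. The condition $r<\delta$ means $s>\tau_2$, and some $d_e$ is nonzero. The claim follows from Lemma~\ref{lm:reduce} and parts (b) and (d) of Lemma~\ref{lm:lin}.
\end{IEEEproof}

\subsection{$\QD$-learning: The Limit in the Slow Regime}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(b)]
The right side of~\eqref{eq:B} is a contraction in the maximum norm with factor $\gamma/\chi_\delta<1$, so $B$ is well defined. Take $R=Q^*$ and $r=\delta$, so that $s=\tau_2>\tau_1/2$. Parts (a) and (c) of Lemma~\ref{lm:lin} give $Y_e(t)\to H_e$. It remains to show that $D'_e:=D_e-B_e\one$ tends to zero.

By Lemma~\ref{lm:reduce}, $t^\delta\Delta(t)$ is bounded. In particular $Q^n(t)\to Q^*$, so for large $t$ the minimum defining $V^n_j(t)$ is attained in $\U^*(j)$. With $j=x_{t+1}$, \eqref{eq:D} then gives
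\[
\tg^n(t)=\frac{\gamma}{\chi_\delta}\min_{v\in\U^*(j)}\big(H^n_{j,v}+D^n_{j,v}(t)\big)+o(1).
\]
Define $F_j\in\R^N$ by $F^n_j=(\gamma/\chi_\delta)\min_{v\in\U^*(j)}(H^n_{j,v}+B_{j,v})$. At $t=T_e(k)$ put $f'_k=\chi_\delta(F_{x_{t+1}}-B_e\one)$. These vectors are bounded and i.i.d., and by~\eqref{eq:B} their mean is orthogonal to $\one$. Using $W_k\one=\one$ and $\theta_k/\alpha_k\to\chi_\delta$, we rewrite~\eqref{eq:D} as
\[
D'_e(t+1)=(1-\theta_k)W_kD'_e(t)+\alpha_kf'_k+\theta_kg'(t),\qquad\|g'(t)\|_\infty\leq\frac{\gamma}{\chi_\delta}\|D'(t)\|_\infty+o(1).
\]
Let $y'_{e,k}$ solve~\eqref{eq:lin} with the same $\theta_k$, with input $f'_k$, and with $\tau_1$ in place of $s$. Since $\tau_1>\tau_2$, parts (a) and (b) of Lemma~\ref{lm:lin} give $y'_{e,k}\to0$ a.s. The quantities $\|D'_e(t)-y'_{e,n_e(t)}\|_\infty$ then satisfy the hypothesis of Lemma~\ref{lm:comp} with factor $\gamma/\chi_\delta$ and $\zeta(t)\to0$. Hence $D'(t)\to0$.

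If $d_e\neq0$, then $H_e$ is a nonzero vector orthogonal to $\one$, so $H_e+B_e\one\neq0$.
\end{IEEEproof}

\section{Finite-Time Analysis}
\label{sec:finite}

\subsection{$\QD$-learning: Sample Complexity}
For part (b) of Theorem~\ref{th:finite} we need the following centralized result.

\begin{lemma}[Theorem 4 in~\cite{Li}]
\label{lm:Li}
There are universal constants $c_1\in(0,1]$ and $c_2>0$ with the following property. Let $\gamma\in[1/2,1)$, $\eps\in(0,1]$ and $\eta\in(0,1)$. Run asynchronous $Q$-learning with deterministic rewards in $[0,1]$ on a uniformly ergodic trajectory of a stationary policy. Let the initial entries lie in $[0,1/(1-\gamma)]$, and let the step size be the constant $c_1\log^3T/((1-\gamma)\mu_{\min}T)$. If
\[
T\geq\frac{c_2\log^2(|\EE|T/\eta)}{\mu_{\min}}\max\left\{\frac{\log^3T}{(1-\gamma)^4\eps^2},\ \frac{\tmix}{1-\gamma}\right\},
\]
then the error at time $T$ is at most $\eps$ in the maximum norm, with probability at least $1-\eta$.
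\end{lemma}

The lemma applies to $Q^\circ$, because $1/(1-\gamma)-Q^\circ(t)$ is the reward-maximizing $Q$-learning iterate for the rewards $1-\E[\bar c_e]$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:finite}]
(a) Take $R=Q^c$ or $R=Q^\circ$ in~\eqref{eq:delta}, which holds for any weights. Define $z_e(t+1)=A_e(t)z_e(t)+\alpha_e(t)f(t)$ with $z_e(0)=0$. The matrix $A_e(t)$ is nonnegative with row sums $1-\alpha_e(t)$, and $\Delta(0)=0$. Lemma~\ref{lm:comp}, with $v_e=\|\Delta_e-z_e\|_\infty$, $\rho=\gamma$ and $\zeta=\gamma\|z\|_\infty$, yields the pathwise bound
\begin{equation}
\label{eq:path}
\max_{t\leq T}\|\Delta(t)\|_\infty\leq\frac1{1-\gamma}\max_{t\leq T}\|z(t)\|_\infty .
\end{equation}
Fix $e$ and put $W_j=I-\frac{\beta}{1-\alpha}\hL_j$. After $k\leq T$ visits, $z_e$ equals
\[
z_{e,k}=\alpha\sum_{j=0}^{k-1}(1-\alpha)^{k-1-j}W_{k-1}\cdots W_{j+1}f_j .
\]
For $R=Q^c$ we have $\bar z_{e,k}=0$. For $R=Q^\circ$, the $\bar f_j$ are independent and centered, and lie in an interval of length one. The squares of their weights sum to at most $\alpha$. Hoeffding's inequality gives $\PP(|\bar z_{e,k}|>\sqrt{\alpha\ell})\leq2\exp(-2\ell)\leq\exp(-\ell)$.

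Next put $m=\lceil3\ell/(\lambda\beta)\rceil\leq4\ell/(\lambda\beta)$, and let $\Psi$ be a product of $m$ consecutive matrices $W_j$. Since $\|\Psi\Pi\|_\infty\leq\sqrt N\|\Psi\Pi\|_F$, Lemma~\ref{lm:prod} gives
\[
\PP\big(\|\Psi\Pi\|_\infty>1/2\big)\leq4N^2\exp(-3\ell)\leq\exp(-\ell).
\]
Take a union over all pairs $e$, all $1\leq k\leq T$, and all starting indices below $T$. With probability at least $1-2|\EE|T\exp(-\ell)\geq1-\eta$, none of these events occurs. In that case a product of $i$ consecutive matrices shrinks the maximum norm on $\one^\perp$ by a factor $2^{-\lfloor i/m\rfloor}$. Since $\|f_j^\perp\|_\infty\leq1$,
\[
\|z_{e,k}^\perp\|_\infty\leq\alpha\sum_{i\geq0}2^{-\lfloor i/m\rfloor}=2\alpha m\leq\frac{8\alpha\ell}{\lambda\beta}.
\]
Substitution in~\eqref{eq:path} proves both bounds.

(b) Take $c_1$ from Lemma~\ref{lm:Li} and $C=\max\{c_2,32\}$. By~\eqref{eq:T},
\[
\alpha\leq\frac{(1-\gamma)^3\eps^2}{C\ell^2}\qquad\text{and}\qquad\alpha\leq\frac{(1-\gamma)\eps}{C\kappa\ell^2}.
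\]
Hence $\alpha+\Lambda\beta\leq1$. As $1/(\lambda\beta)=2\kappa$, part (a) gives $\|Q^n(T)-Q^\circ(T)\|_\infty\leq16\eps/C+\eps/\sqrt C\leq\eps$ for all $n$, with probability at least $1-\eta$. Lemma~\ref{lm:Li} gives $\|Q^\circ(T)-Q^*\|_\infty\leq\eps$ with probability at least $1-\eta$.
\end{IEEEproof}

\subsection{$\QD$-learning: Necessity of the Network Term}
The construction uses tied actions on which the agents disagree. The mechanism is the maximization bias of $Q$-learning, which also drives the lower bounds of~\cite{Li,Salgia}. There it is caused by sampling noise, and here by disagreement.

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
There is one state, and there are $1/\mu$ actions, drawn uniformly and independently of each other and of the graphs. Half of the actions have the deterministic cost vector $(\one+\phi)/2$, and half have $(\one-\phi)/2$. Since $\phi\perp\one$, every entry of $Q^*$ equals $1/(2(1-\gamma))$.

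Fix one action of each kind, and let $M_\pm(t)\in\R^N$ be the expectations of their vectors $Q_e(t)$. By independence,
\begin{equation}
\label{eq:mean}
M_\pm(t+1)=\big(I-\mu\hb_t\OL-\mu\ha_tI\big)M_\pm(t)+\mu\ha_t\Big(\frac{\one\pm\phi}{2}+\gamma\,\E V(t)\Big).
\end{equation}
Subtracting gives $M_+(t)-M_-(t)=G_t\phi$, where $G_0=0$ and
\[
G_{t+1}=(1-\mu\lambda\hb_t-\mu\ha_t)G_t+\mu\ha_t\geq0 .
\]
Consequently
\[
\E V^n(t)\leq\min\{M^n_+(t),M^n_-(t)\}=\tfrac12\big(M^n_+(t)+M^n_-(t)-G_t|\phi_n|\big).
\]
Put $S_t=1-(1-\gamma)(\bar M_+(t)+\bar M_-(t))$ and $q_t=\mu(1-\gamma)\ha_t\leq1/4$. Adding the two equations~\eqref{eq:mean} and averaging over the agents yields
\begin{equation}
\label{eq:S}
S_0=1,\qquad S_{t+1}\geq(1-q_t)S_t+q_t\gamma\nu G_t .
\end{equation}
The accuracy hypothesis implies $S_T\leq2(1-\gamma)\eps\leq\nu/16$.

Let $P_t=\prod_{j<t}(1-q_j)$. By~\eqref{eq:S}, $P_t\leq S_t$, so $P_T\leq1/2$. Let $t_*<T$ be the largest index with $\prod_{t_*\leq t<T}(1-q_t)\leq1/2$. Monotonicity of $q_t$ and maximality of $t_*$ give, respectively,
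\begin{equation}
\label{eq:tstar}
Tq_{t_*}\geq\sum_{t_*\leq t<T}q_t\geq\tfrac12,\qquad S_T\geq\tfrac12S_{t_*+1}.
\end{equation}

Put $G^*=\ha_{t_*}/(\ha_{t_*}+1/\kappa)$. For $t\leq t_*$ we have $\ha_t(1-G^*)\geq G^*/\kappa\geq\lambda\hb_tG^*$, and hence
\[
G^*-G_{t+1}\leq(1-\mu\lambda\hb_t-\mu\ha_t)(G^*-G_t).
\]
The factor on the right lies in $[0,1-q_t]$, so $G_t\geq(1-P_t)G^*$ for $t\leq t_*$.

We claim that $S_t\geq\nu G^*/4$ for $t\leq t_*+1$. This is true for $t=0$; suppose it holds for some $t\leq t_*$. If $P_t\geq1/2$, then $S_{t+1}\geq P_{t+1}\geq3/8\geq\nu G^*/4$. If $P_t<1/2$, then $\gamma\nu G_t\geq\nu G^*/4$, and~\eqref{eq:S} gives the claim at $t+1$.

By~\eqref{eq:tstar} we conclude that $\nu G^*/8\leq S_T\leq\nu/16$. Thus $G^*\leq1/2$, which means $\ha_{t_*}\leq1/\kappa$ and so $G^*\geq\kappa\ha_{t_*}/2$. Using~\eqref{eq:tstar} once more,
\[
2(1-\gamma)\eps\geq S_T\geq\frac{\nu\kappa\ha_{t_*}}{16}\geq\frac{\nu\kappa}{32\,\mu(1-\gamma)T},
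\]
which is the assertion.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
The error of $\QD$-learning is comparable, on almost every path, to a linear consensus + innovations recursion. This comparison separates two requirements that are coupled in~\eqref{eq:old}. The tails of the costs constrain only the innovation exponent, and heterogeneity constrains only the gap $\tau_1-\tau_2$. Any positive gap suffices for convergence, whereas first-order equivalence with the centralized scheme needs a gap above $\tau_1/2$. In finite time, the network does not change the order of the centralized bound, up to logarithms, as long as $\kappa\leq1/((1-\gamma)^2\eps)$.

Several cases remain. For $\tau_1=1$ we have not treated exponents $r\geq a(1-\gamma)$, where the initial transient matters. Theorem~\ref{th:lower} concerns the recursion~\eqref{eq:QD}, not all distributed algorithms, and it leaves a factor $\nu$ on networks whose second eigenvector is localized. Directed graphs, and the partial observation and distributed actuation problems raised in~\cite{KMP}, are also outside the present analysis.

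\end{document}
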